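# Monitoring-Safe Compression: the Cut-off Frequencies of One-Sensor Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a temporal logic formula have a cut-off frequency? In other words, is there a bandwidth at which every signal can be replaced by a low-pass one without changing any verdict of the monitor? We study this for bounded past Signal Temporal Logic with rational time bounds and one atomic proposition. The atom is measured by a sensor without spectral zeros, on signals of finite variability. Discarding a band is never safe for a non-constant formula, but nonlinear re-encoding can be. We define the cut-off as the bandwidth that such an encoder needs on long records. It equals $1/(b-a)$ Hz for $\text{Once}_{[a,b]}\,p$. It is at most $3/(2\tau)$ Hz if the atom occurs only directly under Once or Historically windows of width at least $\tau$, and this constant is sharp. For formulas without singleton intervals, Since included, we characterize when the cut-off is finite and show that this is decidable. Our main result is that the finite cut-offs are exactly the non-negative lower semicomputable reals. No algorithm approximates them within a constant factor, even for formulas without Since and without singleton intervals.

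## 1 Introduction: What Can a Codec Change Without the Monitor Noticing?

An analog signal often crosses a band-limited channel before it reaches a runtime monitor. The designer of that channel would like to read the required bandwidth off the specification. Basnet and Abbas [4] raised this problem and proposed to estimate a cut-off from Volterra approximations of the robustness monitor. For $\text{Once}_{[0.2,0.4]}\,p$ they estimated about 1.5 Hz, and they showed a signal whose robustness barely changes when higher frequencies are removed.

We ask for a guarantee that covers every signal and every verdict. Removing frequencies cannot give one, since any band on its own can decide the verdict of any non-constant formula. A codec, however, is free to send a different signal. It may synthesize a low-pass *surrogate* that looks nothing like the source but drives the unmodified monitor to the same verdicts. The question is how much bandwidth the surrogate needs.

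For $\text{Once}_{[0.2,0.4]}\,p$ the answer is 5 Hz. This formula cannot see interruptions of $p$ that last at most 0.2 seconds, so the encoder may erase them. At most five pulses per second remain, and each pulse per second costs one hertz. For general formulas the encoder faces a much harder task, and the cut-off can be $\pi$ Hz or an uncomputable number.

We work with one atom, whose sensor has no spectral zeros, and with rational time bounds and signals of finite variability. In this setting we contribute:

- a definition of the cut-off on long records, and a formula for it that does not involve the sensor (Thm. 1);
- exact values for Once and Historically, and a sharp bound for formulas that read the atom only through these operations, on records and on the whole time axis (Thms. 2 and 3);
- a decidable criterion for finiteness, for formulas without singleton intervals (Thm. 4);
- the set of all cut-offs, and a proof that they cannot be approximated (Thm. 5).

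The restriction to one sensor matters: Section 4.4 shows that the upper bounds fail with two.

*Related Work.* The closest work is [4], whose measurement model we use. We know of no earlier study of the least bandwidth that preserves all verdicts. The logics of [9,17] state requirements about spectra, and [19] interprets temporal operations as filters. The work [11] gives conditions under which sampling preserves satisfaction, while [20] preserves alerts by controlling the errors in stored samples. In [12] the question is whether all *models* of a formula have bounded variability; our criterion concerns its *verdicts*. The bandwidth of a timed language in [3] is an information rate, measured in bits per second.

The bandwidth of a signal given by a program can be uncomputable [5]. Here the input is only a formula, from a fragment with decidable satisfiability [2]. The form of Thm. 5 follows the description of the entropies of multidimensional shifts in [13]. The finite-state analogue of our problem is the joint spectral radius of tropical matrices. Its threshold problem is undecidable, but it can be approximated to any precision [7], unlike the cut-off.

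Several tools are borrowed. Building signals from their zeros is classical [6,15]. The rewriting of Since in Section 4.3 is standard [16]. Letting an opponent point out an error in a computation comes from [1], and pairing increments with decrements through data labels is familiar from register automata [8].

## 2 Preliminaries: Traces and Band-Limited Signals

*Terminology.* Frequencies are in Hz, and $|I|$ is the length of an interval $I$. A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. A *switch* of a subset of $\mathbb R$ is a boundary point.

### 2.1 Signal Temporal Logic

A *trace* is a closed set $P\subseteq\mathbb R$ with finitely many components in each compact interval. Its components, which may be single points, are its *pulses*, and $\#P$ is their number. The components of its complement are its *gaps*.

**Definition 1.** Formulas are given by
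$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid \mathsf O_I\varphi\mid\mathsf H_I\varphi\mid\varphi_1\,\mathsf S_I\,\varphi_2,$$
where $I=[a,b]$ with rational $0\le a\le b$. On a trace $P$:

- $p$ holds at $t$ iff $t\in P$;
- $\mathsf O_I\varphi$ (Once) holds at $t$ iff $\varphi$ holds somewhere in $t-I$;
- $\mathsf H_I\varphi$ (Historically) means $\neg\mathsf O_I\neg\varphi$;
- $\varphi_1\mathsf S_I\varphi_2$ (Since) holds at $t$ iff $\varphi_2$ holds at some $t'\in t-I$ and $\varphi_1$ holds on $(t',t]$.

The *verdict* $V_\varphi(P)$ is the set of times at which $\varphi$ holds.

Let $h$ be the sum of the right endpoints of the intervals in $\varphi$. The verdict at $t$ depends only on $P\cap[t-h,t]$. For a fixed number of pulses, "$t\in V_\varphi(P)$" is a first-order formula over $(\mathbb R,+,<,1)$ in $t$ and the pulse endpoints. This theory is decidable [10].

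A formula is *non-punctual* if none of its intervals is a singleton. It is *$\tau$-guarded* if every occurrence of $p$ lies in a subformula $\mathsf O_Ip$, $\mathsf O_I\neg p$, $\mathsf H_Ip$ or $\mathsf H_I\neg p$ with $|I|\ge\tau$. It is *guarded* if this holds for some $\tau>0$.

### 2.2 Measurements and Bandwidth

Fix a real integrable kernel $f$ whose Fourier transform has no zeros, such as the Gaussians used in [4]. The *measurement* of a bounded continuous function $x:\mathbb R\to\mathbb R$ is
$$u(t)=\int f(s-t)x(s)\,ds.$$
We call $x$ a *signal* if $\{u\ge0\}$ is a trace, which is the usual finite variability assumption. We then write $V_\varphi(x)$ for the verdict on that trace. We do not require compact support, as that would exclude all non-zero band-limited signals.

The sensor multiplies each frequency component by a non-zero number. So every finite sum of sinusoids is the measurement of another one with the same frequencies.

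Let $\mathcal B_F$ be the space of bounded continuous real functions with spectrum in $[-F,F]$. We use two standard facts [14,15].

- (Paley–Wiener–Schwartz) A bounded real function lies in $\mathcal B_F$ iff it has an entire extension with $|u(z)|\le Ae^{2\pi F|\operatorname{Im}z|}$ for some $A$.
- (Wiener) The transfer function of the sensor is inverted on $[-F,F]$ by that of an integrable kernel. Hence measurement maps $\mathcal B_F$ onto itself.

## 3 The Cut-off Frequency of a Formula

Verdicts on $[0,L]$ require the trace on $[-h,L]$. Adding one unit of guard time gives a record of length $T=L+h+1$. As in compression by the Fast Fourier Transform, the codec sends the low Fourier coefficients of a $T$-periodic signal.

**Definition 2 (Cut-off).** Let $n_\varphi(L)\in\mathbb N\cup\{\infty\}$ be the least $n$ with the following property. For every signal $x$ there is a real trigonometric polynomial $y$, of period $T$ and degree at most $n$, such that $V_\varphi(y)$ and $V_\varphi(x)$ agree on $[0,L]$. The *cut-off frequency* of $\varphi$ is
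$$W(\varphi)=\lim_{L\to\infty}\frac{n_\varphi(L)}{L+h+1}.$$

Its time-domain counterpart is the number of pulses needed to reproduce a verdict in the worst case:
$$c_\varphi(L)=\sup_P\ \min\{\#Q: V_\varphi(Q)\cap[0,L]=V_\varphi(P)\cap[0,L]\},$$
where $P$ and $Q$ range over traces contained in $[-h,L]$.

**Theorem 1.** *The limit $W(\varphi)$ exists in $[0,\infty]$, does not depend on $f$, and satisfies*
$$W(\varphi)=\lim_{L\to\infty}\frac{c_\varphi(L)}L=\sup_{L\in\mathbb N}\frac{c_\varphi(L)-1}{L+h+1}.\tag{1}$$

Two remarks precede the proof. The encoder $x\mapsto y$ may be nonlinear and may look at the whole record. It also sends exact real coefficients, so $W$ measures bandwidth and not bit rate.

**Lemma 1.** *Let $J$ be a compact interval shorter than $T$. For every trace $Q\subseteq J$ there is a trigonometric polynomial $u$ of period $T$ and degree $\#Q$ with $\{u\ge0\}=Q+T\mathbb Z$. Conversely, if $u$ has period $T$ and degree at most $n$, then $\{u\ge0\}\cap J$ has at most $n+1$ pulses.*

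*Proof.* If the pulses are $[a_j,b_j]$, take
$$u(t)=-\prod_j\Big(\cos\frac{\pi(b_j-a_j)}T-\cos\frac{\pi(2t-a_j-b_j)}T\Big).$$
The $j$th factor is non-positive exactly on $[a_j,b_j]+T\mathbb Z$, and these sets are disjoint.

Conversely, $k\ge2$ pulses enclose $k-1$ gaps. The endpoints of these gaps are zeros, and an endpoint shared by two gaps is a multiple zero. So $u$ has at least $2(k-1)$ zeros in $J$, counted with multiplicity. It has at most $2n$. ∎

*Proof of Thm. 1.* By Lemma 1, every trace in $[-h,L]$ is realized there by a signal, and
$$c_\varphi(L)-1\le n_\varphi(L)\le c_\varphi(L).$$

Next take two windows of lengths $L_1$ and $L_2$ at distance $h+1$. Their verdicts depend on disjoint closed intervals, so the source can be chosen independently for each. At most one pulse of $Q$ meets both intervals. Therefore
$$c_\varphi(L_1+L_2+h+1)\ge c_\varphi(L_1)+c_\varphi(L_2)-1.$$
Thus $G(T)=c_\varphi(T-h-1)-1$ is superadditive, and it is non-decreasing. For $T\ge T_0$ we get $G(T)\ge\lfloor T/T_0\rfloor G(T_0)$. So $G(T)/T$ converges to its supremum, which gives (1). ∎

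### 3.1 Why Not Simply Filter?

**Proposition 1.** *Suppose $\varphi$ is true at time $0$ on some trace and false on another. For every band $[F_1,F_2]$ with $0<F_1<F_2$, there are two finite sums of sinusoids with frequencies in that band whose verdicts at time $0$ differ.*

A filter that suppresses the band maps both signals to zero, so it changes a verdict.

*Proof.* Sums of sinusoids from the middle third of the band are dense in $C[-h,0]$. Indeed, a measure that annihilates them has an entire Fourier transform vanishing on an interval. So one such sum $v$ is positive on $[-h,0]$.

Given a trace in $[-h,0]$, Lemma 1 with a large period realizes it by a polynomial $u$ whose frequencies are below $(F_2-F_1)/3$. The product $uv$ has the same trace on $[-h,0]$, and its frequencies lie in the band. Do this for both traces and invert the sensor. ∎

We preserve verdicts because exact robustness values leave no room for compression. Let the measurement $u$ be a sum of sinusoids that increases strictly on $[-b,L]$, with $L>0$. The robustness of $\mathsf O_{[a,b]}p$, which is a sliding maximum, is then $u(t-a)$ on $[0,L]$. A strictly increasing sliding maximum is attained at its newest point. So a band-limited measurement with the same robustness equals $u$ on an interval, and hence everywhere.

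## 4 Calculating and Bounding Cut-off Frequencies

### 4.1 Guarded Formulas

**Theorem 2.** *If $|I|>0$, then $W(\mathsf O_Ip)=W(\mathsf H_Ip)=1/|I|$. Every $\tau$-guarded formula has $W(\varphi)\le3/(2\tau)$. For rational $\tau$, equality holds for $\mathsf H_{[0,\tau]}p\vee\mathsf H_{[0,\tau]}\neg p$.*

*Proof.* For each upper bound $\kappa$, we replace an arbitrary trace by a trace $Q$ with the same verdict such that
$$\text{every interval }J\text{ meets at most }\kappa|J|+C\text{ pulses of }Q.\tag{2}$$
Here $C$ is an absolute constant. Eq. (1) then gives $W\le\kappa$.

**Once and Historically.** For $\mathsf O_Ip$, fill all gaps of length at most $|I|$. For $\mathsf H_Ip$, delete all pulses shorter than $|I|$. The verdict is unchanged, and (2) holds with $\kappa=1/|I|$.

In both cases a verdict has at most as many components as the trace has pulses. For every $\delta>0$, a periodic source produces one component every $|I|+\delta$ time units. This proves equality.

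**Guarded formulas.** Call pulses and gaps *phases*. A phase is *long* if it contains a closed interval of length $\tau$, and *short* otherwise. For $|I|\ge\tau$, the verdicts of $\mathsf H_Ip$ and $\mathsf H_I\neg p$ depend only on the long phases. The same therefore holds for every $\tau$-guarded formula.

Keep the long phases. Consider a maximal stretch of $m$ short phases, of total length $\lambda\in(0,\infty)$. Replace it by $m'$ phases of equal length, where
$$m'\in\{\lfloor\lambda/\tau\rfloor+1,\ \lfloor\lambda/\tau\rfloor+2\},\qquad m'\equiv m\pmod 2.$$
The new phases are short, and the parity makes them alternate correctly with their neighbours. Keep stretches of length zero, and fill unbounded ones with phases of length $\tau/2$.

A long phase and the bounded stretch after it now comprise at most $3+\lambda/\tau$ phases, in a length of at least $\tau+\lambda$. A part of length $\lambda'$ of such a stretch meets at most $\lambda'/\tau+4$ phases. So every interval $J$ meets at most $3|J|/\tau+O(1)$ phases. Every second phase is a pulse, which gives (2) with $\kappa=3/(2\tau)$.

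**Sharpness.** For the stated formula, a long pulse $[s,e]$ contributes the closed component $[s+\tau,e]$ to the verdict. A long gap $(s,e)$ contributes the open component $(s+\tau,e)$. Different contributions are at least $\tau$ apart. The verdict thus reveals all long phases and their types, away from the ends of the window.

Take the periodic source whose phases, starting with a pulse, have lengths
$$\tau+\delta,\ \delta,\ \delta,\ \tau+\delta,\ \delta,\ \delta,\qquad 0<\delta<\tau.$$
In any trace with the same long phases, the two endpoints of each long gap lie in two further pulses. So three pulses are needed in each period $2\tau+6\delta$. Let $\delta\to0$. ∎

### 4.2 Surrogates on the Whole Time Axis

The constants of Thm. 2 do not depend on the use of finite records.

**Theorem 3.**

*(a) Let $F>3/(2\tau)$. For every signal $x$ there is one $y\in\mathcal B_F$ with $V_\varphi(y)=V_\varphi(x)$ for all $\tau$-guarded $\varphi$. For the single formula $\mathsf O_Ip$, or $\mathsf H_Ip$, any $F>1/|I|$ suffices.*

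*(b) Let $\varphi$ be any formula. If every signal $x$ admits $y\in\mathcal B_F$ with $V_\varphi(y)=V_\varphi(x)$, then $F\ge W(\varphi)$.*

Part (a) uses a product construction of classical type. It also keeps the surrogate's measurement uniformly large away from its zeros.

**Lemma 2.** *Let $Q$ satisfy (2) and let $F>\kappa$. Let $Z$ be the multiset of pulse endpoints, with one-point pulses counted twice. There is $u\in\mathcal B_F$ with $\{u\ge0\}=Q$ and*
$$|u(t)|\asymp\prod_{\zeta\in Z}\min(1,|t-\zeta|),$$
*where the constants depend only on $\kappa$, $C$ and $F$.*

*Proof.* Rescale time so that $2F=1$. Choose an integer $N$ so large that each block $Z_k=Z\cap[kN,(k+1)N)$ has at most $N-3$ elements. Starting from $n_0=0$, choose $n_k\in\{kN,kN+1\}$ for $k\in\mathbb Z$ so that $n_{k+1}-n_k-|Z_k|$ is even. Call this number $2j_k$, and note that $j_k\ge1$. Put
$$A_k(z)=\big((z-a_k)^2+1\big)^{j_k}\prod_{\zeta\in Z_k}(z-\zeta),\qquad B_k(z)=\prod_{n_k\le n<n_{k+1}}(z-n),$$
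where the real number $a_k$ is chosen to make the two sums of roots equal.

All these roots lie within a constant $D=D(N)\ge1$ of $kN$. The degrees and the root sums agree, so
$$\log(A_k/B_k)(z)=O(|z-kN|^{-2})\quad\text{for }|z-kN|>2D.$$
Hence $u(z)=\pm\sin(\pi z)\prod_kA_k(z)/B_k(z)$ is entire and real on $\mathbb R$. Its real zeros are exactly $Z$, with multiplicity. One choice of sign therefore gives $\{u\ge0\}=Q$.

Fix $z$. The factors with $|z-kN|>2D$ have a product whose modulus is bounded above and below. Boundedly many factors remain. Dividing $\sin\pi z$ by their denominators leaves a function that is $O(e^{\pi|\operatorname{Im}z|})$. For real $z$ its modulus is also bounded below, because the nearest integer zero has been cancelled. Their numerators are bounded, and for real $z$ the modulus of their product is comparable to $\prod_\zeta\min(1,|z-\zeta|)$. This proves the estimate, and Paley–Wiener–Schwartz gives $u\in\mathcal B_F$. ∎

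*Proof of Thm. 3.* (a) Apply Lemma 2 to the trace built in the proof of Thm. 2, and invert the sensor.

(b) Take a trace in $[-h,L]$ whose verdict needs $k\ge2$ pulses. Let $x$ be its $T$-periodic realization from Lemma 1. The trace of $y$ has at least $k$ pulses in each interval $[-h,L]+jT$. As in Lemma 1, the measurement of $y$ is not identically zero and has at least $2(k-1)$ zeros in each such interval. Jensen's formula on a disc of radius $r$ gives
$$4(k-1)r/T\le4Fr+O(\log r).$$
So $F\ge(k-1)/T$, and (1) concludes. ∎

### 4.3 Which Formulas Have a Finite Cut-off?

Call $\varphi$ *slow* if the number of switches of $V_\varphi(P)$ in $(0,1)$ is bounded over all traces $P$.

**Theorem 4.** *A non-punctual formula has a finite cut-off iff it is slow. For non-punctual formulas, this property is decidable.*

For example, every component of the verdict of $\mathsf O_I\psi$ has length at least $|I|$. So every non-punctual formula that begins with Once or Historically has a finite cut-off.

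*Proof.* **Normal form.** Let $\mathsf S$ denote Since with the interval $[0,\infty)$. For $a>0$,
$$\psi_1\mathsf S_{[a,b]}\psi_2\equiv\mathsf H_{[0,a)}\psi_1\wedge\mathsf H_{[0,a]}(\psi_1\mathsf S\psi_2)\wedge\mathsf O_{[a,b]}\psi_2.$$
From right to left, take the later of the witnesses for $\mathsf S$ at $t-a$ and for $\mathsf O_{[a,b]}$ at $t$. The other direction is immediate. For $a=0$, replace the first two conjuncts by $\psi_1\mathsf S\psi_2$.

We may thus build $\varphi$ from Boolean operations, $\mathsf S$, and *timed* subformulas $\mathsf O_I\chi$. All these intervals are longer than some rational $\tau>0$.

Fix a trace $P\subseteq[-h,L]$. Let $\sigma(t)$ be the vector of truth values of all subformulas, and let $B$ be the number of Boolean vectors of that length. Divide time into closed blocks of length $\tau$. A window $t-I$ can meet a block only in an initial or final segment. So the verdict of $\mathsf O_I\chi$ is determined by the convex hulls of the sets $V_\chi(P)\cap\text{block}$. This verdict has at most two switches per block.

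Cut $[-h,L]$ at $0$, at the block boundaries, at the endpoints of these hulls, and at the switches of the timed subformulas. The open intervals between cuts are *cells*. There are $O(L+1)$ cells, with a computable constant. Further cuts may be added without affecting what follows.

*Fact.* Let $s<s'$ be left endpoints of pulses in one cell, with $\sigma(s)=\sigma(s')$. Delete the piece $(s,s']$ of $\sigma$, or repeat it, and rescale the cell to its original extent. The result is the truth vector of a trace. The timed subformulas keep their verdicts. The value of $\sigma$ at each cut, and immediately on either side of it, is unchanged.

Indeed, the last assertion is clear, and the new $p$-component is a trace. We check the other components by induction on subformulas.

- Boolean operations act pointwise.
- For $r<t$, the value of $\psi_1\mathsf S\psi_2$ at $t$ is determined by its value at $r$ and by its arguments on $(r,t]$. This rule is invariant under increasing changes of time, and pieces are glued only at equal values of $\sigma$.
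- For $\mathsf O_I\chi$, suppose first that the cell is outside the hull. Then $\chi$ is false on it and stays false. If the cell is inside the hull, the hull is again unchanged, because its endpoints are cuts. So $\mathsf O_I\chi$ keeps its verdict. That verdict is constant on the cell, and therefore agrees with the modified $\sigma$.

**The criterion.** If $\varphi$ is slow, add its $O(L+1)$ switches as cuts. Delete pieces until each cell contains at most $B$ left endpoints. The verdict is constant on cells, so it is preserved. Hence $c_\varphi(L)=O(L+1)$.

Conversely, if $W(\varphi)<\infty$ then $c_\varphi(1)<\infty$ by (1). By induction on subformulas, each switch of a verdict is a pulse endpoint shifted by one of finitely many constants. So $\varphi$ is slow.

**Decidability.** Take $L=1$, let $E$ be a computable bound on the number of cells, and put $E'=4E(B+2)$. Suppose some verdict has more than $E'+E$ switches in $(0,1)$. Then some cell in $(0,1)$ contains at least $4(B+2)$ of them.

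Inside a cell, $\sigma$ changes only at pulse endpoints. So this cell contains $B+1$ left endpoints with a switch of the verdict strictly between any two. Two of them share a value of $\sigma$. Repeating the piece between them creates arbitrarily many switches.

Thus $\varphi$ fails to be slow iff some verdict has more than $E'+E$ switches in $(0,1)$. Given such a trace, cut at $E'+E+1$ of these switches and delete pieces as before. The chosen switches survive, and the number of remaining pulses has a computable bound. The existence of such a witness is a sentence of linear real arithmetic. ∎

### 4.4 What Changes with a Second Sensor?

Definition 2 also makes sense when two atoms measure the same signal. Let $p_f$ be our atom. Let $p_g$ say that the measurement $u$ has non-negative mean over the last two time units. This is again an atom of the kind used in [4].

**Proposition 2.** *For $\varphi=\mathsf O_{[0,1]}p_f\wedge\mathsf H_{[0,2]}p_g$ we have $n_\varphi(L)=\infty$ for all $L\ge6$.*

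*Proof.* Fix $0<\eta<1$ and take a source with measurement
$$u(t)=\cos^{2N}\frac{\pi(t-\eta/2)}2-\cos^{2N}\frac{\pi\eta}4.$$
It has period 2, and its trace is $[0,\eta]+2\mathbb Z$. Its mean is positive for large $N$, since the first term has mean of order $N^{-1/2}$. The verdict is then $[0,1+\eta]+2\mathbb Z$.

Let $v$ be the measurement of a surrogate. The verdict holds at $2$, $4$ and $6$, so $p_g$ holds on $[0,6]$. The verdict fails on $(3+\eta,4)$ and $(5+\eta,6)$, so $v<0$ on $[3,5]\setminus[4,4+\eta]$. Since $\int_3^5v\ge0$,
$$0<\int_3^5|v|\le2\eta\max_{[3,5]}|v|.$$
Trigonometric polynomials of a fixed period and bounded degree form a finite-dimensional space. On that space the two norms are equivalent, so the inequality fails for small $\eta$. ∎

## 5 The Set of All Cut-off Frequencies

We return to one sensor and prove our main result.

**Theorem 5.**

*(a) A number $\alpha\in[0,\infty)$ is the cut-off of a formula iff it is lower semicomputable. The formula can be chosen guarded, non-punctual and free of Since.*

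*(b) For no constant $C\ge1$ is there an algorithm that, given such a formula $\varphi$, returns a rational between $W(\varphi)/C$ and $C\,W(\varphi)$.*

The idea is to let the verdict display a claimed run of a counter machine. Some instructions oblige the surrogate to contain extra pulses, unless it has already exposed an error in the claim. The surrogate avoids this cost after the first error, so only true computations are expensive. We first show how to program with pulse positions, then how to expose errors, and finally compute the cut-off.

### 5.1 Programming with Spike Trains

A *spike train* is a finite set $R\subset\mathbb R$ whose points are more than 1 apart. A *selector* $X$ assigns to each spike train $R$ a subset $X(R)$.

The *definable* selectors form the smallest class that contains $X(R)=R$, is closed under Boolean operations within $R$, and contains
$$\{s\in X: Y\text{ meets }s+J\}\tag{3}$$
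whenever $X$ and $Y$ are definable and $J$ is an open unit interval with rational endpoints.

We may also take $J$ to be a rational point $e$. Indeed, $s+e\in Y$ iff $Y$ meets $s+e+(-\frac12,\frac12)$ and misses both $s+e+(-1,0)$ and $s+e+(0,1)$. By taking unions, $J$ may be any bounded rational interval of length at least 1.

**Lemma 3.** *There is a map $P\mapsto R_P$ from compact traces to spike trains such that $R_P\subseteq P$, $|R_P|\le\#P$, and $R_P=R$ when $P=R+[0,\frac12]$ for a spike train $R$. From any definable selector $X$ one can compute a guarded, non-punctual, Since-free formula $\varphi$ and a rational $\gamma\ge0$ such that, for all compact traces $P$,*
$$V_\varphi(P)=X(R_P)+\gamma+[0,\tfrac12).$$

*Proof.* Fill the gaps of $P$ of length at most $\frac12$, and then delete the pulses shorter than $\frac12$. These are the closing and opening of mathematical morphology. Call the result $P^\circ$, and let $R_P$ be the set of left endpoints of its pulses. The stated properties of $R_P$ are immediate.

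The operator $\mathsf H_{[0,1/2]}\mathsf O_{[0,1/2]}$ performs the filling, and $\mathsf O_{[0,1/2]}\mathsf H_{[0,1/2]}$ performs the deletion. Each adds a delay of $\frac12$. So for $e\ge0$ the formula
$$\mathsf O_{[e,e+1/2]}\mathsf H_{[0,1]}\mathsf O_{[0,1/2]}\,p\tag{4}$$
has verdict $P^\circ+1+e$.

For the moment, allow delays $\mathsf D_e$ by rationals of either sign. We construct $\psi_X$ whose verdict on $P^\circ$ is $X(R_P)+[0,\frac12)$.

- For $X(R)=R$, take $p\wedge\neg\mathsf D_{1/2}p$. This works because the pulses of $P^\circ$ have length at least $\frac12$ and its gaps are longer than $\frac12$.
- The intervals $[s,s+\frac12)$ with $s\in R_P$ are disjoint. So Boolean operations translate directly, with complements taken within the preceding formula.
- For (3) with $J=(e-\frac12,e+\frac12)$, take
$$\psi_X\wedge\mathsf D_{-1/2}\mathsf O_{[0,1]}(\psi_X\wedge\mathsf D_{-e}\psi_Y).$$
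If $t\in[s,s+\frac12)$, the window $[t-\frac12,t+\frac12]$ contains this interval and meets no other such interval. Moreover, $[s,s+\frac12)$ meets $[s'-e,s'-e+\frac12)$ iff $s'\in s+J$.

Delays commute with all the operations used, so we push them down to $p$. We add a common delay to make them non-negative, and replace each $\mathsf D_ep$ by (4). ∎

### 5.2 Exposing Errors in a Computation

A nondeterministic *counter machine* $M$ has finitely many locations, counters and instructions. An instruction is a triple $(z,\mathit{op},z')$, where $z,z'$ are locations and $\mathit{op}$ is $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$. A decrement requires a positive counter, and a zero test requires a zero counter. A *run* is a finite instruction sequence that is executable from the initial location $z_0$ with all counters zero.

Some instructions are *marked*. Define
$$\beta(M)=\sup\Big\{\frac m{n+1}:\text{ some run has }n\text{ instructions, }m\text{ of them marked}\Big\}.$$

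Suppose each instruction of a sequence carries a label $d\in(0,1)$. For each $r\in(0,1)$, *observer $r$* is the following finite automaton. Its states are an absorbing state $\mathsf{err}$ and the pairs $(z,S)$, where $S$ is a set of counters. It starts in $q_0=(z_0,\emptyset)$. From $(z,S)$ it moves to $\mathsf{err}$ if

- the instruction does not start at $z$;
- it is $\mathrm{zero}_j$ and $j\in S$;
- it is $\mathrm{inc}_j$ with $d=r$, and $j\in S$; or
- it is $\mathrm{dec}_j$ with $d=r$, and $j\notin S$.

Otherwise it updates the location. If $d=r$, it also adds $j$ to $S$ on $\mathrm{inc}_j$ and removes $j$ on $\mathrm{dec}_j$. The transitions depend on $d$ and $r$ only through whether they are equal.

**Lemma 4.** *An instruction sequence is a run iff it has a labelling on which no observer reaches $\mathsf{err}$.*

*Proof.* Given a run, choose distinct labels $r_0,r_1,\dots$. Use $r_i$ for each step between the counter values $i$ and $i+1$, and label zero tests arbitrarily. Observer $r_i$ then has $j\in S$ exactly when counter $j$ exceeds $i$. All other observers keep $S$ empty. No error occurs.

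Conversely, suppose no error occurs. Then the locations match. The number of observers with $j\in S$ rises by one at each $\mathrm{inc}_j$, falls by one at each $\mathrm{dec}_j$, and is zero at each $\mathrm{zero}_j$. These numbers are the counter values of a run. ∎

### 5.3 From Machines to Formulas

**Lemma 5.** *Let $K\ge1$ be an integer and let $\ell=25+5K$. From $M$ and $K$ one can compute a guarded, non-punctual, Since-free formula $\varphi$ with*
$$W(\varphi)=\frac{6+K\beta(M)}\ell.$$

*Proof.* The *letters* are the instructions and an unmarked reset symbol $\star$. Identify the letters and the observer states with distinct rationals in $(0,1)$.

A spike train $R$ has a *frame* at $s$ if
$$R\cap[s,s+\ell)=s+\big(\{0,\ 2,\ 5+a,\ 10+d,\ 15+q,\ 20+r\}\cup\Theta\big)$$
for a letter $a$, a label $d\in(0,1)$, a state $q$ and an observer $r\in(0,1)$. Here $\Theta=\{25,30,\dots,20+5K\}$ if $a$ is marked and $q\ne\mathsf{err}$, and $\Theta=\emptyset$ otherwise. In the first case we say that the frame *pays*. It then has $6+K$ spikes instead of 6.

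Only the first two spikes of a frame are at distance 2, and its last spike is at most $s+\ell-5$. So the intervals $[s,s+\ell)$ of different frames are disjoint. For the same reason, a union of frames with disjoint intervals has no further frames.

A frame at $s$ is *consistent* in two cases:

- $a=\star$ and $q=q_0$;
- $a$ is an instruction, there is a frame at $s-\ell$ with the same observer $r$, and $r$ moves from that frame's state to $q$ on reading $(a,d)$.

Let $X(R)$ consist of the first four spikes of every consistent frame. Thus $X$ shows the positions, letters and labels of the consistent frames. It hides their states, observers and payments.

**The selector $X$ is definable.** An open unit interval holds at most one spike. So "there is a frame at $s$ with letter $a$ and state $q$" is a Boolean combination of conditions of the form (3).

The equality $d=r$ says that $\{s'\in R:s'+10\in R\}$ meets $s+(10,11)$. Having the same observer as a frame at $s-\ell$ says that $\{s'\in R:s'-\ell\in R\}$ meets $s+(20,21)$. There are finitely many letters and states, so the set $Y$ of starting points of consistent frames is definable. Finally, $X=\{s\in R:Y\text{ meets }s+(-12,0]\}$.

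Let $\varphi$ be the formula that Lemma 3 gives for $X$, and write $\beta=\beta(M)$.

**Upper bound.** Let $P\subseteq[-h,L]$ be any trace. Then $R_P$ has at most $L/\ell+O(1)$ frames. Divide them into *chains*, starting a new chain at each frame that is inconsistent or has the letter $\star$.

We build a spike train $R'$ from left to right. We discard all spikes outside frames, and keep the position, letter and label of each frame. The hidden fields are chosen anew, and $\Theta$ is set accordingly.

- Suppose the chain starts with an inconsistent frame. Give all its frames the state $\mathsf{err}$ and one common observer, different from that of the preceding frame of $R'$ if there is one. The first frame remains inconsistent and the others remain consistent. No frame pays.
- Suppose the chain starts with a consistent $\star$, followed by $n$ labelled instructions. Let $i\le n$ be maximal such that no observer reaches $\mathsf{err}$ on the first $i$ of them. If $i<n$, choose an observer that reaches $\mathsf{err}$ at the next one. Otherwise choose any observer. Write this observer and its states into the frames, so that all are consistent. Only marked instructions among the first $i$ pay. These $i$ instructions form a run by Lemma 4, so at most $\beta(i+1)\le\beta(n+1)$ frames pay.

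Hence $X(R')=X(R_P)$, and $R'$ has on average at most $6+K\beta$ spikes per frame. The trace $R'+[0,\frac12]$ has the same verdict as $P$. By (1), $W(\varphi)\le(6+K\beta)/\ell$.

**Lower bound.** Take a run $a_1\dots a_n$ with $m$ marked instructions, labelled as in Lemma 4. Let $R$ consist of adjacent consistent frames that start at time 1 and spell $\star a_1\dots a_n$ a total of $k$ times. Take the source trace $R+[0,\frac12]$ and $L=k(n+1)\ell+\gamma+2$.

Let $Q\subseteq[-h,L]$ have the same verdict on $[0,L]$. Then $X(R_Q)$ agrees with $X(R)$ on $(0,L-\gamma)$. Pairs at distance 2 identify the starting points of frames. So $R_Q$ has consistent frames at the same positions, with the same letters and labels.

In each repetition, consistency forces these frames to carry one observer and its true states. No observer reaches $\mathsf{err}$ on this labelling, so all $m$ marked frames pay. Therefore
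$$\#Q\ge|R_Q|\ge k\big(6(n+1)+Km\big).$$
Let $k\to\infty$ in (1), and then take the supremum over runs. ∎

We can now finish the main proof.

*Proof of Thm. 5.* (a) For integers $L$ and $k$, the inequality $c_\varphi(L)\ge k$ says that, for some $N$, a trace with $N$ pulses has a verdict on $[0,L]$ that no trace with fewer than $k$ pulses reproduces. For each $N$, this is a sentence of linear real arithmetic. So the true inequalities can be enumerated. By (1), a finite $W(\varphi)$ is lower semicomputable.

Conversely, the value 0 is attained by $\mathsf O_{[0,1]}p\wedge\neg\mathsf O_{[0,1]}p$. Let $\alpha>0$ be lower semicomputable. Choose a rational $\lambda$ with $6<30\lambda\alpha<7$. Then $\beta=30\lambda\alpha-6$ is lower semicomputable and lies in $(0,1)$. The pairs $(\mu,\nu)\in\mathbb N^2$ with
$$\frac{4\mu+2}{4\mu+4\nu+4}<\beta$$
can be enumerated, and the supremum of these fractions is $\beta$.

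Counter machines compute all partial recursive functions [18]. So a machine $M$ can use unmarked instructions to guess and verify any such pair, leaving it in two counters. It then repeats the following round.

1. Move $\nu$ to an empty auxiliary counter and back, with $4\nu+2$ unmarked instructions.
2. Move $\mu$ to that counter and back, with $4\mu+2$ marked instructions.

Each transfer takes one decrement and one increment per unit, followed by a zero test. The unmarked part of a round comes first. So the marked proportion of a run never exceeds the fraction for its pair, and it tends to that fraction as the rounds continue. Thus $\beta(M)=\beta$.

Lemma 5 with $K=1$ gives the cut-off $(6+\beta)/30=\lambda\alpha$. Multiplying all time bounds by $\lambda$ turns it into $\alpha$.

(b) We may assume that $C$ is an integer. Choose $K>6C^2$. Given a program, let $M$ simulate it with unmarked instructions and, if it halts, loop on a marked increment. Then $\beta(M)$ is 1 if the program halts and 0 otherwise. The cut-off from Lemma 5 is accordingly $(6+K)/\ell$ or $6/\ell$. The ratio of these values exceeds $C^2$, so an approximation within a factor $C$ would decide the halting problem. ∎

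## 6 Conclusions

A one-sensor formula has a well-defined cut-off on long records, once the codec may re-encode the signal. For guarded formulas, a safe bandwidth can be read off the narrowest guard. For non-punctual formulas, one can decide whether any finite bandwidth is safe. The optimal bandwidth cannot be approximated within a constant factor, even for formulas in both classes.

Several questions remain open. We have not determined whether the whole-axis threshold of Thm. 3 equals $W(\varphi)$ for every formula, or whether finiteness is decidable with singleton intervals. Proposition 2 shows that several sensors require a different finiteness criterion. Finally, our encoders use the whole record, and the cost of limiting their look-ahead is unknown.
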